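# The high-degree limit of patch multigrid for serendipity and tensor-product elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertex patch smoothers are used with high-order finite elements because their convergence rates do not deteriorate with the polynomial degree $k$. We ask what these rates converge to as $k\to\infty$. We study the symmetric V-cycle with one multiplicative patch sweep before and after each coarse correction, for the Dirichlet Laplacian on uniformly refined quadrilateral or hexahedral meshes with uniformly Lipschitz patches. For tensor-product elements the contraction factor tends to zero, uniformly in the number of levels and the ordering of the patches, and without full elliptic regularity. On Cartesian meshes of a box it is $O(1/k)$, and this order is attained. For serendipity elements on parallelogram meshes refined at least twice, the limit is positive, and we determine it exactly in terms of one-dimensional Gauss–Seidel iterations. It never exceeds $1/4$, and on fine square meshes it approaches $1/4$, $1/9$ and $1/16$ for three standard orderings. Adding $m^2+m-2$ interior functions to each parallelogram lowers the bound $1/4$ to $(m+1)^{-2}$.

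## 1. Introduction

High-order finite element methods on quadrilaterals and hexahedra are usually built from one of two local spaces. The tensor-product space $\mathcal Q_k$ contains the polynomials of degree $k$ in each variable. The serendipity space $\mathcal S_k$, described in all dimensions by Arnold and Awanou [1], contains little more than the polynomials of total degree $k$. On affine meshes the two have the same order of accuracy, so the choice between them depends largely on the cost of the solver.

The standard degree-robust solvers use local problems on the cells around each vertex. Pavarino [14] proved degree-independent bounds for such additive Schwarz methods for $\mathcal Q_k$, and Schöberl, Melenk, Pechstein and Zaglmayr [15] did so on simplices. Marchena-Menendez and Kirby [11] carried additive patch smoothers and the associated multigrid cycles over to $\mathcal S_k$, and found similar iteration counts for $\mathcal S_k$ and $\mathcal Q_k$ with $k\le4$. More recently, Innerberger, Miraçi, Praetorius and Streitberger [8] proved a multigrid contraction bound that is uniform in the degree and the number of levels on locally refined simplicial meshes. Li and Zheng [10] obtained weighted degree-uniform decompositions of tensor-product spaces. Results of this kind bound the contraction factor by some constant below one.

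Computations with multiplicative patch smoothers suggest that more is true. Witte, Arndt and Kanschat [16], for discontinuous elements, and Cui, Grosse-Bley, Kanschat and Strzodka [6], for continuous $\mathcal Q_k$ elements, report iteration counts that decrease with $k$. We know of no theorem that explains this. It also raises a question about the comparison in [11]. *What is the limit of the contraction factor as $k\to\infty$, and is it the same for $\mathcal S_k$ and $\mathcal Q_k$?*

We answer this for the multiplicative V-cycle applied to the Dirichlet Laplacian on uniformly refined meshes with uniformly Lipschitz patches. For $\mathcal Q_k$ the limit is zero. More generally, the contraction factor is $O((\log m)^{-2})$ for any symmetric sum of tensor-product spaces that all have degree at least $m$ in every variable. Serendipity spaces meet this condition only with $m=1$, because the coefficient of $x^k$ is merely linear in the other variables. On such modes the energy is essentially a low-order mass matrix, and the coarse grid cannot represent them. On parallelogram meshes we prove that modes of this kind are the only obstruction, and this gives the exact limit.

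The main tool is a substitute for multiplication by a cutoff function which preserves the finite element space and is almost self-adjoint. At fixed degree, this role is played by the superapproximation property of Nitsche and Schatz [13]; see also Bertoluzza [3]. On a fixed cell and at high degree, the usual interpolation of the product gives only a bounded error, and we need a small one. Our construction uses an idea familiar from Nehari's theorem [12]: a function with a small Hankel operator is close to a function with one-sided spectrum. We do not rely on the decomposition in [11], whose cellwise Ritz projection need not preserve traces.

Section 2 introduces the model problem and the spaces. Section 3 contains the analysis, with the main results in Theorems 3.7, 3.8 and 3.11. Section 4 evaluates the limit for standard orderings and gives a lower bound on cubic meshes. Section 5 concludes.

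## 2. Serendipity Elements

Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a bounded Lipschitz domain. The model problem is to find $u\in H^1_0(\Omega)$ such that
$$
a(u,v):=\int_\Omega\nabla u\cdot\nabla v\,dx=\int_\Omega fv\,dx\qquad\forall v\in H_0^1(\Omega).
$$
We write $a_K$ for the contribution of a cell $K$, $\|\cdot\|_a$ for the energy norm and its operator norm, and $\|\cdot\|$ or $\|\cdot\|_D$ for $L^2$ norms.

Let $\mathcal T_0$ be a conforming mesh of $\Omega$ whose cells are images of $\hat K=[-1,1]^n$ under multilinear diffeomorphisms $\Psi_K$. Repeated bisection in every reference coordinate gives $\mathcal T_1,\dots,\mathcal T_J$, with $J\ge1$. We put $h_l=2^{-l}$. The *patch* of a vertex is the interior of the union of the cells containing it.

We assume throughout that the patches of $\mathcal T_l$, dilated by $h_l^{-1}$, are Lipschitz domains with a common Lipschitz character for all $l$. This is automatic for $n=2$ and for meshes of parallelepipeds. Unless stated otherwise, constants in $\lesssim$ and $O(\cdot)$ depend only on $\mathcal T_0$.

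Let $\mathcal P_p$ denote the univariate polynomials of degree at most $p$. We call a local space **$m$-thick** if it has the form
$$
\mathcal V=\sum_{\alpha\in A}\mathcal P_{\alpha_1}\otimes\dots\otimes\mathcal P_{\alpha_n},
$$
where $A\subset\{m,m+1,\dots\}^n$ is finite, nonempty and invariant under permutations of the coordinates. The global spaces
$$
V^l=\{v\in H^1_0(\Omega): v\circ\Psi_K\in\mathcal V\ \text{ for all }K\in\mathcal T_l\}
$$
are then nested.

The space $\mathcal Q_k$ is $k$-thick. The space $\mathcal S_k$ is spanned by the monomials $x^\alpha$ with $\sum_{\alpha_d\ge2}\alpha_d\le k$, and is $1$-thick. Between them lie the $m$-thick spaces
$$
\mathcal S_{k,m}=\sum_{x^\alpha\in\mathcal S_k}\ \bigotimes_{d=1}^n\mathcal P_{\max(\alpha_d,m)},\qquad 1\le m\le k,
$$
with $\mathcal S_{k,1}=\mathcal S_k$ and $\mathcal S_{k,k}=\mathcal Q_k$. Their members have total degree at most $k+nm$, so $\dim\mathcal S_{k,m}/\dim\mathcal S_k\to1$ when $m=o(k)$.

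For $n=2$ and $k\ge2m$, the space $\mathcal S_{k,m}$ adds to $\mathcal S_k$ the monomials $x^iy^j$ and $x^jy^i$ with $2\le j\le m$ and $k-j<i\le k$. There are $m^2+m-2$ of them. The space of boundary traces is unchanged, so all the new degrees of freedom are interior.

We shall compute in the Legendre basis $L_i$, normalized by $L_i(1)=1$. For a polynomial $u=\sum_i\hat u_iL_i$, put $\hat u_i=0$ for $i<0$ and $c_i=c_i(u)=\hat u_i+\hat u_{i+2}+\cdots$. The functions $\phi_i=L_i-L_{i-2}$, $i\ge2$, vanish at $\pm1$ and satisfy $\phi_i'=(2i-1)L_{i-1}$. We have $u=c_0+c_1x+\sum_{i\ge2}c_i\phi_i$ and
$$
\|u\|^2=\sum_{i\ge0}\frac{2\hat u_i^2}{2i+1},\qquad \|u'\|^2=\sum_{i\ge1}2(2i-1)c_i^2. \tag{2.1}
$$
Since $\hat u_i=c_i-c_{i+2}$, it follows that
$$
\Big\|\sum_{i\ge r}\hat u_iL_i\Big\|\lesssim r^{-1}\|u'\|,\qquad r\geq 1. \tag{2.2}
$$
By density, (2.2) holds for all $u\in H^1(-1,1)$.

## 3. Analyzing iterative methods

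We first reduce the analysis of a sweep to the construction of a suitable sequence of functions. We then construct such sequences for thick spaces and combine them across levels. Serendipity spaces are treated last, by splitting off their highest modes.

### 3.1. Patch smoothers

Number all vertices of $\mathcal T_l$, including those on $\partial\Omega$, as $1,\dots,N_l$ in any order. Suppressing the level, let $\Omega_i$ be the patch of vertex $i$ and let $V_i=V^l\cap H_0^1(\Omega_i)$. Write $i\sim j$ if the two vertices belong to a common cell. Let $P_i$ and $\Pi^l$ be the $a$-orthogonal projections onto $V_i$ and $V^l$. On $V^J$ define
$$
E_l=(I-P_{N_l})\cdots(I-P_1),\qquad F=E_J\cdots E_1(I-\Pi^0).
$$
The symmetric V-cycle, with a backward sweep before and a forward sweep after each coarse correction, has error operator $FF^*$. Its contraction factor is
$$
\rho=\|F\|_a^2\le1.
$$

Our first lemma is a form of the argument behind the identity of Xu and Zikatanov [17]. Let $P_1,\dots,P_N$ be any orthogonal projections in a finite-dimensional inner product space, and let $E=(I-P_N)\cdots(I-P_1)$. A **chain** from $u_0$ to $u_N$ is a sequence with $u_j-u_{j-1}\in\operatorname{ran}P_j$ for each $j$. Its **defect** is $(\sum_j\|P_ju_j\|^2)^{1/2}$.

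**Lemma 3.1.** *For every chain, $\|Eu_0-u_N\|$ is at most the defect. If every $v$ is joined to $0$ by a chain with squared defect at most $c\|v\|^2$, then $\|E\|^2\le c/(1+c)$.*

*Proof.* Given $y$, put $y_N=y$ and $y_{j-1}=(I-P_j)y_j$. Then $(u_j,y_j)-(u_{j-1},y_{j-1})=(P_ju_j,P_jy_j)$. Hence
$$
(u_N-Eu_0,y)=\sum_j(P_ju_j,P_jy_j),\qquad \sum_j\|P_jy_j\|^2=\|y\|^2-\|E^*y\|^2.
$$
The first claim follows by Cauchy–Schwarz. Taking $u_0=E^*y$ and $u_N=0$ gives $\|E^*y\|^2\le c(\|y\|^2-\|E^*y\|^2)$, which is the second. ∎

The identity in [17] states that $\|E\|^2=c/(1+c)$ for the smallest admissible $c$.

For a union $D$ of cells of $\mathcal T_l$, define
$$
\|u\|_{1,D}^2=\|\nabla u\|_D^2+h_l^{-2}\|u\|_D^2,\qquad
[u]_D^2=\sum_{K\subset \overline D}\big(h_l^{-2}\|u\|_K^2+h_l^{-1}\|u\|_{\partial K}^2\big).
$$
When $D=\Omega$ we write $\|u\|_{1,l}$ and $[u]_l$. The multiplicative trace inequality gives
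$$
[u]_D^2\lesssim h_l^{-1}\|u\|_D\,\|u\|_{1,D}. \tag{3.1}
$$

By the **Cartesian case** we mean that $\Omega$ is a box, $\mathcal T_0$ is a tensor-product grid, $\mathcal V=\mathcal Q_k$ and $m=k$. To treat it together with the general case, put
$$
(\sigma,\varepsilon,\Gamma)=
\begin{cases}
(1/4,\ 1/\log m,\ m^{1/16})&\text{in general},\\
(1,\ m^{-1/2},\ 1)&\text{in the Cartesian case}.
\end{cases} \tag{3.2}
$$
In both cases $\Gamma m^{-\sigma/2}\lesssim\varepsilon$.

**Proposition 3.2.** *Suppose that $\mathcal Q_m\subset\mathcal V$ with $m\ge2$. Let $Q^l$ be the $L^2$ projection onto the lowest-order subspace of $V^l$.*

1. *If $y\in H_0^1(\Omega)$ and $\Pi^ly=0$, then $\|y\|_{H^{1-\sigma}(\Omega)}\lesssim(h_l/m)^\sigma\|y\|_a$. If $y\in H_0^1(\Omega_i)$ and $P_iy=0$, then $\|y\|\lesssim h_lm^{-\sigma}\|y\|_a$.*
2. *If $y\in H^1_0(\Omega)$, then $\|Q^ly\|_a+h_l^{-1}\|y-Q^ly\|\lesssim h_l^{-\sigma}\|y\|_{H^{1-\sigma}(\Omega)}$.*
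3. *If $u\in V^l$, then $\|u-P_iu\|_{1,\Omega_i}\lesssim\|u\|_{1,\Omega_i}$ and*
$$[u-P_iu]_{\Omega_i}\lesssim[u]_{\Omega_i}+m^{-\sigma/2}\|u\|_{1,\Omega_i}.$$

*Proof.* (1) This is Aubin–Nitsche duality on $D=\Omega$ with $h=h_l$, or on a dilated patch $D$ with $h=1$. Gauss–Lobatto interpolation of degree $m$ has $H^1(\hat K)$ error $O(m^{-2})|z|_{H^3(\hat K)}$ [2]. So the Ritz projection has energy error $O((h/m)^2)\|z\|_{H^3(D)}$ for $z\in H^3\cap H_0^1$.

On a Lipschitz domain, the inverse Dirichlet Laplacian maps $H^{-3/4}$ boundedly into $H_0^{5/4}=[H_0^1,H_0^3]_{1/8}$, with constants determined by the Lipschitz character [9]. On a box, sine expansions show that it maps $L^2$ into $[H_0^1,H^3\cap H_0^1]_{1/2}$. By interpolation, the dual solution is approximated at the rate $(h/m)^\sigma$.

(2) Interpolate between the standard $L^2$ and $H^1$ estimates for $Q^l$ on quasi-uniform meshes.

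(3) The first bound follows from Friedrichs' inequality. For the second, write $u-P_iu=y_1+y_2$ on $\Omega_i$, where $y_1$ is harmonic with the boundary values of $u$. Then $y_2\in H_0^1(\Omega_i)$, $P_iy_2=0$ and $\|y_2\|_a\le\|\nabla u\|_{\Omega_i}$. By (1) and (3.1), $[y_2]_{\Omega_i}\lesssim m^{-\sigma/2}\|\nabla u\|_{\Omega_i}$.

For $y_1$ we use Dahlberg's theorem [7]. It states that if a measure on a Lipschitz domain $D$ gives mass $O(r^{n-1})$ to each ball of radius $r$ centered on $\partial D$, then harmonic extension is bounded from $L^2(\partial D)$ into $L^2$ of that measure. On the dilated patch this applies to volume measure and to surface measure on the interior faces. Hence $[y_1]_{\Omega_i}^2\lesssim h_l^{-1}\|u\|_{\partial\Omega_i}^2\le[u]_{\Omega_i}^2$. ∎

### 3.2. Partitions of unity in a thick space

Throughout this subsection $m$ exceeds a sufficiently large absolute constant. The key point of the next lemma is that one operator preserves every $\mathcal P_p$ with $p\ge m$.

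**Lemma 3.3.** *Let $B=\lfloor m^{1/64}\rfloor$. There are an odd polynomial $\chi\in\mathcal P_B$, with $|\chi|\le1$ on $[-1,1]$, and a linear operator $X$ on polynomials with the following properties.*

1. *$X$ reverses parity, and $(Xu)(\pm1)=\pm u(\pm1)$.*
2. *$X\mathcal P_p\subset\mathcal P_p$ for every $p\ge m$.*
3. *The difference $Ru=Xu-\chi u$ satisfies*
$$
\|Ru\|\lesssim\frac{\|u\|}{\log m},\qquad \|(Ru)'\|\lesssim\frac{\|u'\|}{\log m},\qquad \|Ru\|\lesssim\frac{\|u'\|}{m}.
$$

*Proof.* For odd $j\le B$, let $g_j$ be proportional to $1/j$, with $\sum_jg_j=1$. The partial sums of $\sum_{j\text{ odd}}j^{-1}\sin j\theta$ are uniformly bounded, so
$$
\sup_\theta\Big|\sum_jg_j\sin j\theta\Big|\lesssim\frac1{\log m}. \tag{3.3}
$$
Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kinds, and put $\chi=\sum_jg_jT_j$.

Let $r=\lfloor m/3\rfloor$, so that $r\ge3B$. Let $\eta_i$ equal $0$ for $i\le r$, equal $1$ for $i\ge2r$, and be linear in between. Writing $Z^jL_i=L_{i+j}$, define
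$$
v=\sum_i\eta_i\hat u_iL_i,\qquad Xu=\chi\,(u-v)+\sum_jg_jZ^{-j}v.
$$
Property (1) holds because every $j$ is odd and $\sum g_j=1$. Property (2) holds because the first term has degree at most $2r+B\le m$ and the second lowers the degree.

For (3), we first show that
$$
\|v\|\le\|u\|,\qquad\|v\|\lesssim\|u'\|/m,\qquad\|v'\|\lesssim\|u'\|. \tag{3.4}
$$
The first two bounds follow from (2.1) and (2.2). For the third, summation by parts gives
$$
c_i(v)=\eta_ic_i(u)+\sum_{p\ge1}(\eta_{i+2p}-\eta_{i+2p-2})\,c_{i+2p}(u).
$$
The last sum vanishes for $i\ge2r$. Otherwise its modulus is at most $\frac2r\sum_{r<q\le2r+1}|c_q(u)|\lesssim\|u'\|/r$. Now (2.1) completes the proof of (3.4).

Put $C_j=\frac12(Z^j+Z^{-j})$. Then
$$
Ru=Dv-\sum_jg_je_j,\qquad D=\tfrac12\sum_jg_j(Z^{-j}-Z^j),\qquad e_j=T_jv-C_jv.
$$

The operator $D$ acts on both sequences $(\hat v_i)$ and $(c_i(v))$ as the same convolution. This convolution has bandwidth $B$ and, by (3.3), $\ell^2$ norm $O(1/\log m)$. Both output sequences vanish for $i\le r-B$. For the second sequence this is because $c_{i+j}(v)=c_{i-j}(v)$ when $i+j\le r$. Divide the remaining indices into blocks of length $B$. The weights in (2.1) vary by a bounded factor on the $B$-neighborhood of each block, so summing over the blocks gives
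$$
\|Dv\|\lesssim\|v\|/\log m,\qquad\|(Dv)'\|\lesssim\|v'\|/\log m.
$$

To estimate $e_j$, let $\mathcal Iw=\frac12\int_{-1}^xw$. For $w$ of mean zero, the Legendre recurrence reads $xw=C_1w+\mathcal Iw$. Defining $e_j$ for all $0\le j\le B$, we get $e_0=0$, $e_1=\mathcal Iv$ and $e_{j+1}-2xe_j+e_{j-1}=2\mathcal IC_jv$. Therefore
$$
e_j=U_{j-1}\mathcal Iv+2\sum_{p=1}^{j-1}U_{j-1-p}\,\mathcal IC_pv.
$$
Here $\|C_pv\|\lesssim\|v\|$ by (2.1), and $\|\mathcal IC_pv\|\lesssim\|v\|/m$ by (2.2). Also $|U_p|\le B$ and $|U_p'|\le B^3$ for $p<B$. Thus $\|e_j\|\lesssim B^2\|v\|/m$ and $\|e_j'\|\lesssim B^4\|v\|$. Together with (3.4) and $B^4/m\lesssim1/\log m$, these bounds prove (3). ∎

**Proposition 3.4.** *Let $\mathcal V$ be $m$-thick. On each level there are linear maps $X_i:V^l\to V_i$, acting cell by cell, such that $\sum_iX_i=I$ and, on every cell $K$,*
$$
\|X_iu\|_{1,K}\lesssim\Gamma\|u\|_{1,K},\qquad
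|a_K(X_iu,v)-a_K(u,X_iv)|\lesssim\big(\varepsilon\|u\|_{1,K}+\Gamma[u]_K\big)\|v\|_{1,K}. \tag{3.5}
$$
*In particular, $X_iV_j\subset V_j$ for all $i$ and $j$.*

*Proof.* If vertex $i$ has reference coordinates $s\in\{\pm1\}^n$ in $K$, set $X_i=\bigotimes_d\frac12(I+s_dX)$ on $K$. Set $X_i=0$ on all other cells. These operators sum to the identity, and they preserve $\mathcal V$ by Lemma 3.3(2).

By Lemma 3.3(1), $X_iu$ vanishes on faces that do not contain vertex $i$. On a face that does, its trace is the analogous $(n-1)$-dimensional operator applied to the trace of $u$. Since $X$ reverses parity, that operator does not depend on the orientation of the face. Hence $X_iu\in V_i$.

Let $\chi_i=\prod_d\frac12(1+s_d\chi(x_d))$. On $\hat K$, the difference $X_iu-\chi_iu$ is a sum of terms $\psi R_{d_1}\cdots R_{d_p}u$ with $p\ge1$, $|\psi|\le1$ and $|\nabla\psi|\lesssim B^2$. Here $R_d$ denotes $R$ acting in $x_d$. Lemma 3.3(3) gives $\|X_iu-\chi_iu\|_{1,K}\lesssim\|u\|_{1,K}/\log m$. Moreover, integration by parts gives
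$$
a_K(\chi_iu,v)-a_K(u,\chi_iv)=\int_Ku\,(2\nabla\chi_i\cdot\nabla v+v\Delta\chi_i)-\int_{\partial K}uv\,\partial_\nu\chi_i.
$$
By Markov's inequality the right side is $O(B^4)[u]_K\|v\|_{1,K}$, and $\|\chi_iu\|_{1,K}\lesssim B^2\|u\|_{1,K}$. This proves (3.5) in the general case.

In the Cartesian case we use a different operator on $\mathcal P_k$, namely $Xu=xu+Yu$ with
$$
YL_i=\beta_i(L_{i+1}-L_{i-1}),\qquad\beta_i=-(-1)^{k-i}\,\frac ik\,\frac{k+1}{2k+1}.
$$
The coefficient of $L_{k+1}$ in $XL_k$ cancels, so $X\mathcal P_k\subset\mathcal P_k$. Property (1) of Lemma 3.3 also holds, and we define $X_i$ as before.

We have $c_{i+1}(Yu)=\beta_i(c_i(u)-c_{i+2}(u))$. So by (2.1), $X$ is uniformly bounded in $L^2$ and in $H^1$, and
$$
(Yu,v)-(u,Yv)=\sum_{i=0}^{k-1}\Big(\frac{2\beta_i}{2i+3}+\frac{2\beta_{i+1}}{2i+1}\Big)(\hat u_i\hat v_{i+1}-\hat u_{i+1}\hat v_i),
$$
$$
((Yu)',v')-(u',(Yv)')=2\sum_{i=1}^{k-1}\big((2i+1)\beta_i+(2i-1)\beta_{i-1}\big)\big(c_i(u)c_{i+1}(v)-c_{i+1}(u)c_i(v)\big).
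$$
Because the signs of $\beta_i$ alternate, the coefficients in these sums are $O(1/(k(i+1)))$ and $O(i/k)$, respectively. Consequently
$$
(Xu,v)-(u,Xv)=O(k^{-1})\|u\|\|v\|,
$$
$$
((Xu)',v')-(u',(Xv)')=2(u,v')-uv\big|_{-1}^1+O(k^{-1})\|u'\|\|v'\|.
$$

On a box, $a_K$ is a linear combination of the forms $\int_{\hat K}\partial_du\,\partial_dv$. In the $d$th form, use the first identity to move the factors of $X_i$ acting in the other variables from $u$ to $v$. Then use the second identity to move the factor acting in $x_d$. The total error is $O(k^{-1}\|u\|_{1,K}+[u]_K)\|v\|_{1,K}$, which gives (3.5). ∎

We can now show that one sweep, in any order, almost annihilates a function $s$ for which $[s]_l$ is small.

**Lemma 3.5.** *Let $\mathcal V$ be $m$-thick. Every $s\in V^l$ is joined to $0$ by a chain $(u_j)$ in $V^l$, for the sweep $E_l$, with defect $O(\varepsilon\|s\|_{1,l}+\Gamma[s]_l)$. This chain also satisfies $\sum_j\|\nabla u_j\|_{\Omega_j}^2\lesssim\Gamma^2\|s\|_{1,l}^2$.*

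*Proof.* For each vertex $i$, put $y_0^i=s$. For $1\le j<i$, put $y_j^i=(I-P_j)y_{j-1}^i$ if $j\sim i$, and $y_j^i=y_{j-1}^i$ otherwise. Only boundedly many projections are applied. So on $D_i=\bigcup_{j\sim i}\Omega_j$, Proposition 3.2(3) gives
$$
\|y^i_j\|_{1,D_i}\lesssim\|s\|_{1,D_i},\qquad[y_j^i]_{D_i}\lesssim[s]_{D_i}+m^{-\sigma/2}\|s\|_{1,D_i}. \tag{3.6}
$$

Define $u_j=\sum_{i>j}X_iy_j^i$. Then $u_0=s$, $u_{N_l}=0$ and
$$
u_{j-1}-u_j=X_jy_{j-1}^j+\sum_{i>j,\ i\sim j}X_iP_jy_{j-1}^i\in V_j,
$$
so this is a chain.

Let $v\in V_j$. If $i>j$ and $i\sim j$, then $y_j^i$ is orthogonal to $V_j$, which contains $X_iv$. Hence
$$
a(u_j,v)=\sum_{i>j,\ i\sim j}\big(a(X_iy_j^i,v)-a(y_j^i,X_iv)\big).
$$
By (3.5), (3.6) and $\Gamma m^{-\sigma/2}\lesssim\varepsilon$,
$$
\|P_ju_j\|_a\lesssim\sum_{i\sim j}\big(\varepsilon\|s\|_{1,D_i}+\Gamma[s]_{D_i}\big),\qquad \|\nabla u_j\|_{\Omega_j}\lesssim\Gamma\sum_{i\sim j}\|s\|_{1,D_i}.
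$$
Square and sum over $j$, using the bounded overlap of the $D_i$. ∎

### 3.3. Multigrid algorithms with thick spaces

To avoid assuming full regularity, we combine Ritz projections with $L^2$ projections, in the spirit of Bramble and Pasciak [4].

**Lemma 3.6.** *Suppose that $\mathcal Q_m\subset\mathcal V$ with $m\ge2$. For each $v\in V^J$ there are $\tau_0,\dots,\tau_J\in V^J$, with $\tau_J=0$ and $v-\tau_l\in V^l$, such that, with $s_l=\tau_{l-1}-\tau_l\in V^l$,*
$$
\sum_{l=1}^J\|s_l\|_{1,l}^2\lesssim\|v\|_a^2,\qquad
\sum_{l=1}^J[s_l]_l^2+\sum_{l=0}^J\|\Pi^l\tau_l\|_a^2\lesssim m^{-\sigma}\|v\|_a^2.
$$

*Proof.* Put $z_l=v-\Pi^lv$, $\tau_l=z_l-Q^lz_l$ and $\theta_l=h_l^{-\sigma}\|z_l\|_{H^{1-\sigma}}$. Proposition 3.2(1) gives
$$
\theta_l\lesssim m^{-\sigma}\sum_{p>l}2^{-\sigma(p-l)}\|(\Pi^p-\Pi^{p-1})v\|_a.
$$
By Young's inequality, $\sum_l\theta_l^2\lesssim m^{-2\sigma}\|v\|_a^2$. Since $\Pi^l\tau_l=-Q^lz_l$, Proposition 3.2(2) gives
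$$
\|\Pi^l\tau_l\|_a\lesssim\theta_l,\qquad h_l^{-1}\|s_l\|\lesssim\theta_{l-1}+\theta_l,\qquad
\|s_l\|_a\lesssim\|(\Pi^l-\Pi^{l-1})v\|_a+\theta_{l-1}+\theta_l.
$$
The bound on $\sum[s_l]_l^2$ follows from (3.1) and Cauchy–Schwarz. ∎

**Theorem 3.7.** *Under the mesh assumptions of Section 2, let $\mathcal V$ be $m$-thick with $m\ge2$. For every number of levels and all orderings of the vertices,*
$$
\rho\lesssim(\log m)^{-2}.
$$
*In the Cartesian case, $\rho\lesssim1/k$.*

*Proof.* Since $\rho\le1$, we may take $m$ large. Given $v$, we build a chain from $v$ to $0$ for the whole product $F$. The coarse step goes from $v$ to $\tau_0$. On level $l$, add $\tau_l$ to every member of the chain that Lemma 3.5 provides for $s_l$. This joins $\tau_{l-1}$ to $\tau_l$.

Each cell lies in $2^n$ patches, so $\sum_j\|P_j\tau_l\|_a^2\le2^n\|\Pi^l\tau_l\|_a^2$. Up to a constant, the total squared defect is therefore at most
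$$
\sum_{l=0}^J\|\Pi^l\tau_l\|_a^2+\sum_{l=1}^J\big(\varepsilon^2\|s_l\|_{1,l}^2+\Gamma^2[s_l]_l^2\big)\lesssim\varepsilon^2\|v\|_a^2.
$$
Lemma 3.1 gives $\|F\|_a\lesssim\varepsilon$. ∎

In particular, $\rho\to0$ for $\mathcal S_{k,m}$ whenever $m\to\infty$, however slowly. This can be achieved with $(1+o(1))\dim\mathcal S_k$ local unknowns.

The theorem remains true if one omits patches that are contained in a retained patch: add the omitted $X_i$ to the operator of the retained patch. It also covers a cycle with unrelated orderings before and after the coarse correction, whose error operator is $F\tilde F^*$ with both factors of the form above. So it applies to the cycle of [6], which uses only the interior vertices of a box.

**Theorem 3.8.** *In the Cartesian case, fix $J$ and the orderings. Suppose that $\mathcal T_{J-1}$ has an edge $e$ with both endpoints in $\Omega$, and that the ordering on level $J$ begins with the vertices of $\mathcal T_{J-1}$. Then $\liminf_{k\to\infty}k\rho>0$.*

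*Proof.* Constants here may depend on $J$. Let $x_1$ be the coordinate along $e$, scaled so that $e$ corresponds to $[-1,1]$. Let $w^0=(1-|x_1|)_+\zeta(x')$ be the hat function of $\mathcal T_J$ at the midpoint of $e$.

Let $d$ be the difference between $\operatorname{sgn}$ and its $L^2(-1,1)$ projection onto $\mathcal P_{k-1}$. Since $|\int_0^1L_i|\asymp i^{-3/2}$ for odd $i$, we have $\|d\|^2\asymp1/k$. Put $\psi(x_1)=-2\|d\|^{-2}\int_{-1}^{x_1}d$ on $[-1,1]$, and extend it by zero. Then $\psi(\pm1)=0$, $\psi(0)=1$ and $\|\psi'\|\lesssim k^{1/2}$. By (2.2), $\|\psi\|\lesssim k^{-1/2}$.

The function $w=\psi(x_1)\zeta(x')$ lies in $V^J$, and $\|w\|_a\lesssim k^{1/2}$. Since $\psi'\perp\mathcal P_{k-1}$, we have $\int\partial_1w\,\partial_1v=0$ for $v\in V^{J-1}$. Thus $\|\Pi^{J-1}w\|_a\lesssim\|\psi\|\to0$, and $Fw=E_Jw+o(1)$.

The patch spaces of the coarse vertices are mutually orthogonal, and $w-w^0$ lies in the sum of those at the ends of $e$. Hence $E_Jw=E_Jw^0$. As $k\to\infty$, each $P_j$ converges strongly to the projection onto $H_0^1(\Omega_j)$. So $E_Jw^0$ converges to the function $w^\infty$ obtained from $w^0$ by successive harmonic replacement on the patches.

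All these replacements are nonnegative. After the coarse vertices have been processed, the function is positive on the connected open set $U$ formed by the two end patches of $e$ and their common face. No patch contains $U$, so a later patch that meets $U$ has boundary points in $U$. By the strong maximum principle, positivity on $U$ persists. Thus $w^\infty\ne0$, and $\|F\|_a\gtrsim k^{-1/2}$ for large $k$. ∎

### 3.4. Multigrid algorithms with serendipity spaces

In this subsection $n=2$, the cells are parallelograms, and $\mathcal V=\mathcal S_{k,m}$. We first describe the limiting problem.

A **strip** $\gamma$ is a maximal sequence of successively adjacent cells $K_1,\dots,K_p$, with edges $e_0,\dots,e_p$ such that $e_{q-1}$ and $e_q$ are opposite edges of $K_q$. We call these edges its *rungs*. They are translates of one another and advance monotonically in their normal direction. So they are pairwise disjoint, and $e_0,e_p\subset\partial\Omega$. Every edge is a rung of exactly one strip.

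Let $\kappa_q=\ell_q^2/|K_q|$, where $\ell_q$ is the length of the other two sides of $K_q$. For an integer $r\ge1$, consider the quadratic form
$$
\sum_{q=1}^p\kappa_q\big(\xi_{q-1}^2-2t\,\xi_{q-1}\xi_q+\xi_q^2\big),\qquad t=\frac1{r+1},\qquad\xi_0=\xi_p=0. \tag{3.7}
$$
Run through the mesh vertices in their given order. Whenever the vertex is an endpoint of an interior rung $e_q$, minimize (3.7) over $\xi_q$. This defines a Gauss–Seidel operator $G_{\gamma,r}$ that visits each unknown twice. We measure it in the norm given by (3.7), and put
$$
\mu_m=\max_{\gamma\text{ a strip of }\mathcal T_J}\ \sup_{r\ge m}\|G_{\gamma,r}\|.
$$
This number depends only on $m$, the finest mesh and its ordering.

**Lemma 3.9.** *For every strip and every ordering, $\|G_{\gamma,r}\|\le1/(r+1)$. If the strip has at least three cells, then $\|G_{\gamma,r}\|\gtrsim(r+1)^{-4}$.*

*Proof.* Write $\kappa_{ij}$ for the weight of the cell between neighboring rungs $i$ and $j$, and put $D_j=\sum_i\kappa_{ij}$. Relaxation replaces $\xi_j$ by $tD_j^{-1}\sum_i\kappa_{ij}\xi_i$.

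Join a given vector $\xi^0$ to $0$ by the following chain: relax $\xi_j$ at its first visit, and set it to zero at its second. Only second visits contribute to the squared defect. The contribution of $j$ is $\delta_j^2=t^2D_j^{-1}(\sum_i\kappa_{ij}\xi_i)^2$, evaluated at the current values of the neighbors.

Each unknown takes an initial, an intermediate and a final value. Give an initial value $\xi$ the *mass* $\xi^2$, and a later value the mass $\xi^2/t$. Define three quantities:

- $\mathrm{In}_j$ is the sum of $\kappa_{ij}$ times the mass, over the values of neighbors $i$ that are present at a visit of $j$. A value present at both visits is counted once.
- $\vartheta_jD_j$ is the sum of $\kappa_{ij}$ over the neighbors that are visited between the two visits of $j$.
- $\mathrm{Out}_j$ is $\vartheta_jD_j$ times the mass of the intermediate value of $\xi_j$.

Cauchy–Schwarz at the first visit gives $\mathrm{Out}_j\le t\vartheta_j\mathrm{In}_j$. At the second visit, the neighbors counted in $\vartheta_j$ no longer hold initial values. Cauchy–Schwarz with the extra weight $t$ on those neighbors gives $\delta_j^2/t^2\le(1-\vartheta_j+t\vartheta_j)\mathrm{In}_j$. Since $t\le1/2$,
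$$
\delta_j^2/t^2+\mathrm{Out}_j\le\mathrm{In}_j.
$$

Now sum over $j$. Intermediate values contribute exactly $\sum\mathrm{Out}_j$ to $\sum\mathrm{In}_j$, and final values contribute nothing. Of two neighboring unknowns, only the one visited first sees the initial value of the other. Therefore
$$
\sum_j\delta_j^2\le t^2\sum_q\kappa_q\max\big((\xi^0_{q-1})^2,(\xi^0_q)^2\big)\le\frac{t^2}{1-t^2}\|\xi^0\|^2,
$$
where we used $\alpha^2-2t\alpha\beta+\beta^2\ge(1-t^2)\max(\alpha^2,\beta^2)$. Lemma 3.1 gives $\|G_{\gamma,r}\|\le t$.

For the lower bound, apply $G_{\gamma,r}$ to the vector that equals $1$ on two neighboring interior rungs and $0$ elsewhere. All values stay nonnegative. Since $\kappa_q\asymp1$, each of the four visits to these two rungs leaves the smaller of their values at least $ct$ times what it was, for a constant $c>0$. Finally, (3.7) is uniformly equivalent to $\sum\xi_q^2$. ∎

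Next we separate the highest modes. Let $M=\lfloor k^{1/4}\rfloor$, and suppose that $k$ is large and $m<M$. For $u\in\mathcal S_{k,m}$, put
$$
u^x=\sum_{k-M<i\le k}\phi_i(x)\,c_i(u(\cdot,y)),
$$
and define $u^y$ symmetrically. The coefficient of $\phi_i(x)$ ranges over $\mathcal P_{r(i)}$, where $r(i)=\max(k-i,m)<M$. The map $\Theta u=u^x+u^y$ is a projection. Its kernel is
$$
\mathcal V^\circ=\mathcal S_{k,m}\cap\mathcal Q_{k-M}=\sum_{M\le i\le k-M}\mathcal P_i\otimes\mathcal P_{k-i},
$$
which is $M$-thick.

On each edge, $\Theta$ acts on the trace by $f\mapsto\sum_{i>k-M}c_i(f)\phi_i$, independently of orientation. So it defines a projection $\Theta=\Theta^l$ on $V^l$ that preserves every $V_j$. In reference coordinates, $a_K$ has a constant coefficient matrix $(A_{dd'})$. Put
$$
b_K(u,v)=\int_{\hat K}A_{11}\,\partial_xu^x\,\partial_xv^x+A_{22}\,\partial_yu^y\,\partial_yv^y,\qquad b=\sum_Kb_K.
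$$

**Lemma 3.10.** *For $u,v\in V^l$ and $K\in\mathcal T_l$, the following hold.*

1. *$\|\nabla\Theta u\|_K+kh_l^{-1}\|\Theta u\|_K\lesssim b_K(u,u)^{1/2}\lesssim\|\nabla u\|_K$.*
2. *$|a_K(\Theta u,v)-b_K(u,v)|\lesssim k^{-1/2}\|\nabla u\|_K\|\nabla v\|_K$.*
3. *If $u\in V^{l-1}$, then $\|\Theta^lu\|_a\lesssim k^{-1}\|u\|_a$.*

*Proof.* Work on $\hat K$. Let $\pi$ be the $L^2$ projection onto the Legendre modes in $x$ of index at least $d=k-M$. Then $\partial_xu^x=\pi\partial_xu$. By (2.2),
$$
\|u^x\|\lesssim k^{-1}\|\partial_xu^x\|,\qquad\|\pi v\|\lesssim k^{-1}\|\partial_xv\|.
$$
Both $u^x$ and $\pi v$ have degree at most $M$ in $y$. The inverse inequality in $y$ costs a factor $O(M^2)$, so
$$
\|\partial_yu^x\|\lesssim k^{-1/2}\|\partial_xu^x\|,\qquad\|\pi\partial_yv\|\lesssim k^{-1/2}\|\partial_xv\|.
$$
These bounds and their counterparts for $u^y$ give (1). They also give (2), because
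$$
a_K(u^x,v)=A_{11}(\partial_xu^x,\partial_xv^x)+A_{12}(\partial_xu^x,\pi\partial_yv)+(\partial_yu^x,A_{12}\partial_xv+A_{22}\partial_yv).
$$

For (3), fix $y$. The function $g=\partial_xu(\cdot,y)$ is a polynomial of degree at most $k$ on a parent interval $I'\supset[-1,1]$ of length $4$. Chebyshev interpolation of degree $d-1$ on $[-1,1]$, followed by V. Markov's inequality on $I'$, gives
$$
\|\pi g\|\lesssim\frac{2^{-d}}{d!}\|g^{(d)}\|_{L^\infty(I')}\le4^{-d}\,\frac{T_k^{(d)}(1)}{d!}\,\|g\|_{L^\infty(I')}.
$$
Here $T_k^{(d)}(1)/d!=2^d\frac k{k+d}\binom{k+d}{M}\le2^d(2k)^M$, and $\|g\|_{L^\infty(I')}\lesssim k\|g\|_{I'}$. Since $2^{M-k}(2k)^{M+1}\lesssim k^{-1}$, integrating in $y$ and summing over the cells proves (3). ∎

**Theorem 3.11.** *Let $n=2$, let $\mathcal T_0$ consist of parallelograms, and let $\mathcal V=\mathcal S_{k,m}$ with $k\ge2$ and $1\le m\le k$. For every number of levels and all orderings,*
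$$
|\rho-\mu_m^2|\lesssim\frac1{\log k}.
$$
*Moreover, $\mu_m\le1/(m+1)$, and $\mu_m\gtrsim(m+1)^{-4}$ if $J\ge2$. In particular, for $\mathcal S_k$ with fixed $J\ge2$ and fixed orderings, $\lim_{k\to\infty}\rho=\mu_1^2\in(0,1/4]$.*

*Proof.* The bounds on $\mu_m$ follow from Lemma 3.9. For the main estimate we may take $k$ large. If $m\ge M$, the estimate follows from Theorem 3.7 and Lemma 3.9, so assume $m<M$. We use the general parameters (3.2) with $M$ in place of $m$. Thus $\varepsilon\asymp1/\log k$ and $\Gamma k^{-1/2}\lesssim\varepsilon$.

Let $W^l=\Theta V^l$. By Lemma 3.10, $b$ is an inner product on $W^l$, and its norm agrees with $\|\cdot\|_a$ up to a factor $1+O(k^{-1/2})$. Let $G^l$ be the sweep on $W^l$ formed with the $b$-orthogonal projections onto the spaces $\Theta V_j\subset V_j$.

*Step 1: one level.* We claim that every $s\in V^l$ is joined to $G^l\Theta s$ by a chain for $E_l$ with defect $O(\varepsilon\|s\|_{1,l}+\Gamma[s]_l)$.

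Put $s^\circ=s-\Theta s$. By Lemma 3.10(1) and (3.1),
$$
\|s^\circ\|_{1,l}\lesssim\|s\|_{1,l},\qquad[s^\circ]_l\lesssim[s]_l+k^{-1/2}\|s\|_{1,l}.
$$
Lemma 3.5, applied to $\mathcal V^\circ$, gives a chain $(u_j)$ from $s^\circ$ to $0$. Let $P_j^\circ$ be the patch projections for that space. Split $v\in V_j$ as $(v-\Theta v)+\Theta v$. Since $b(v,u_j)=0$, Lemma 3.10 gives
$$
\|P_ju_j\|_a\lesssim\|P_j^\circ u_j\|_a+k^{-1/2}\|\nabla u_j\|_{\Omega_j}.
$$
By the two estimates of Lemma 3.5, the defect of $(u_j)$ in the full space has the claimed size.

Next let $w_0=\Theta s,w_1,\dots$ be the iterates of the sweep $G^l$. For $v\in V_j$ we have $b(w_j,v)=b(w_j,\Theta v)=0$. Hence $\|P_jw_j\|_a\lesssim k^{-1/2}\|\nabla w_j\|_{\Omega_j}$. On $\Omega_j$, the function $w_j$ differs from $w_0$ by boundedly many corrections $w_i-w_{i-1}$, all with $i\sim j$. The squared $b$-norms of all the corrections sum to at most $b(w_0,w_0)$. So $(w_j)$ has defect $O(k^{-1/2}\|s\|_a)$, and $(u_j+w_j)$ is the required chain.

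*Step 2: all levels.* Given $v\in V^J$, take $\tau_l$ and $s_l$ from Lemma 3.6, which applies with $M$ because $\mathcal Q_M\subset\mathcal V$. Define
$$
f_0=0,\qquad f_l=G^l\Theta^l(s_l+f_{l-1})\in W^l.
$$
By Lemma 3.10(3), $\|f_l\|_a\lesssim\|s_l\|_a+k^{-1}\|f_{l-1}\|_a$. For large $k$ this gives $\sum_l\|f_l\|_a^2\lesssim\|v\|_a^2$. By Lemma 3.10(1) and (3.1),
$$
\|f_{l-1}\|_{1,l}\lesssim\|f_{l-1}\|_a,\qquad[f_{l-1}]_l\lesssim k^{-1/2}\|f_{l-1}\|_a.
$$

Apply Step 1 to $s_l+f_{l-1}$ and add $\tau_l$ to the resulting chain. This joins $\tau_{l-1}+f_{l-1}$ to $\tau_l+f_l$. As in the proof of Theorem 3.7, we obtain a chain for $F$ from $v$ to $f_J$ with defect $O(\varepsilon\|v\|_a)$.

The function $s_J+f_{J-1}-v$ lies in $V^{J-1}$ and has norm $O(\|v\|_a)$. By Lemma 3.10(3), $\|f_J-G^J\Theta^Jv\|_a\lesssim k^{-1}\|v\|_a$. Lemma 3.1 now gives
$$
\|F-G^J\Theta^J\|_a\lesssim\varepsilon.
$$
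Lemma 3.10(2), applied to $\Theta v$ and $v$, shows that $\|\Theta\|_a\le1+O(k^{-1/2})$. Since $\Theta$ is the identity on $W^J$, we conclude that $\|F\|_a=\|G^J\|_b+O(\varepsilon)$.

*Step 3: the reduced sweep.* On a strip $\gamma$, let $x$ be the reference coordinate along the rungs. Let $\mathcal U_{\gamma,r}$ be the space of continuous functions of the other coordinate that have degree $r$ on each cell and vanish on $e_0$ and $e_p$. Then $W^J$ is the $b$-orthogonal sum of the spaces $\phi_i(x)\,\mathcal U_{\gamma,r(i)}$, over all strips and all $k-M<i\le k$. On $K_q$ we have $A_{11}=\kappa_q$. So on each summand, $b$ is a constant multiple of the mass form $\sum_q\kappa_q\int_{-1}^1(f|_{K_q})^2dy$.

The spaces $\Theta V_j$ split along the same sum. If vertex $j$ lies on a rung of $\gamma$, the corresponding component consists of the functions supported on the cells adjacent to that rung. Otherwise it is zero. The sweep therefore annihilates the cell bubbles of $\mathcal U_{\gamma,r}$. On their orthogonal complement it is Gauss–Seidel for the condensed mass matrix.

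That matrix is classical [5]. The Gram matrix of the two endpoint evaluations on $\mathcal P_r\subset L^2(-1,1)$ has entries $\sum_{i\le r}(\pm1)^i(i+\frac12)$. These equal $(r+1)^2/2$ on the diagonal and $(-1)^r(r+1)/2$ off it. The condensed element matrix is its inverse. After alternating the signs of the unknowns when $r$ is odd, the condensed form is a multiple of (3.7). Hence
$$
\|G^J\|_b=\max_\gamma\ \max_{m\le r<M}\|G_{\gamma,r}\|.
$$
By Lemma 3.9 this differs from $\mu_m$ by at most $1/M$, which completes the proof. ∎

## 4. Explicit Results

We now evaluate the limit when $\mathcal T_J$ is a uniform $\nu\times\nu$ mesh of a square, with $\nu\geq4$. The *color* of a vertex is the pair of parities of its integer coordinates. We consider three orderings of the finest level:

- **Four-color:** the colors in the order $(0,0),(1,0),(0,1),(1,1)$.
- **Lexicographic:** row by row.
- **Checkerboard:** the colors in the order $(0,0),(1,1),(1,0),(0,1)$.

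**Corollary 4.1.** *Fix $m$ and a uniform square mesh $\mathcal T_0$. As $k\to\infty$ and $J\to\infty$, at any relative speed, $\rho$ converges to the following values.*

| Local space | Interior functions added | Four-color | Lexicographic | Checkerboard |
|---|---|---|---|---|
| $\mathcal S_k$ | $0$ | $1/4$ | $1/9$ | $1/16$ |
| $\mathcal S_{k,2}$ | $4$ | $1/9$ | $1/25$ | $1/81$ |
| $\mathcal S_{k,3}$ | $10$ | $1/16$ | $1/49$ | $1/256$ |
| $\mathcal S_{k,m}$ | $m^2+m-2$ | $(m+1)^{-2}$ | $(2m+1)^{-2}$ | $(m+1)^{-4}$ |

*In particular, the bound $\mu_m\le1/(m+1)$ in Theorem 3.11 cannot be improved.*

*Proof.* The form (3.7) is $2\sum\xi_q^2-2t\sum\xi_{q-1}\xi_q$. The even and odd coordinate subspaces are complementary, and the largest cosine between them is $\lambda=t\cos(\pi/\nu)$. The same is true of their orthogonal complements. By the decomposition into principal angles, $j\ge2$ alternating relaxations of the two subspaces have norm $\lambda^{j-1}$.

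After merging immediate repetitions, the four-color ordering gives $j=2$ on one family of strips and $j=4$ on the other. The checkerboard ordering gives $j=3$ and $j=4$. So $\mu_m$ equals $\cos(\pi/\nu)/(m+1)$ in the first case, and the square of this number in the second.

The lexicographic ordering gives one forward sweep on one family of strips and two on the other, so the single sweep determines the maximum. For that sweep the chain from $\xi$ to $0$ is unique, and its squared defect is $\frac{t^2}2\sum_{q\ge2}\xi_q^2$. The best constant $c$ in Lemma 3.1 is therefore at most $t^2/(4(1-t))$. Testing with $\xi_q=\sin(\pi q/\nu)$ shows that it tends to this value as $\nu\to\infty$. By the Xu–Zikatanov identity, the squared norm of the sweep is at most $t^2/(2-t)^2=(2r+1)^{-2}$ and tends to it.

In all three cases the result follows from Theorem 3.11. ∎

The obstruction persists in three dimensions.

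**Proposition 4.2.** *Fix $m$, the orderings, and a hierarchy in which $\mathcal T_J$ is a uniform $\nu\times\nu\times\nu$ mesh of a cube, with $\nu\ge4$. Suppose that on level $J$ the vertices with even third coordinate precede all the others, as in the usual eight-color ordering. Then, for $\mathcal V=\mathcal S_{k,m}$,*
$$
\liminf_{k\to\infty}\rho\ge\frac{\cos^2(\pi/\nu)}{(m+1)^2}.
$$

*Proof.* Consider continuous piecewise polynomials of degree $m$ in $x_3$ that vanish at both ends. By Step 3 above and the preceding proof, there are two such functions $f_0$ and $f_1$, $L^2$-orthogonal to the one-dimensional patch spaces of the even and of the odd nodes respectively, whose cosine is $\lambda=\cos(\pi/\nu)/(m+1)$.

Fix a slab between two consecutive mesh planes $x_1=\text{const}$, and an interior hat function $\zeta(x_2)$. For $p=0,1$, let $u_p$ be the multiple of $\phi_k(x_1)\zeta(x_2)f_p(x_3)$ with $\|u_p\|_a=1$, extended by zero outside the slab. Here $x_1$ is scaled to $[-1,1]$. By (2.2),
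$$
a(u_p,v)=\int\partial_1u_p\,\partial_1v+o(1)\|v\|_a.
$$
In particular, $|a(u_0,u_1)|\to\lambda$.

For $v\in V^J$ the integral is a multiple of $\int\zeta f_p\,c_k(v)\,dx_2\,dx_3$, where $c_k$ is taken in $x_1$. For $k>m$, the function $c_k(v)$ is continuous and piecewise in $\mathcal Q_m$. So the integral vanishes when $v\in V_j$ and the third coordinate of vertex $j$ has parity $p$. For $v\in V^{J-1}$ it is $o(1)\|v\|_a$, by the one-dimensional estimate in the proof of Lemma 3.10(3).

Thus the coarser levels and the even part of the last sweep change $u_0$ by $o(1)$. The adjoint of the odd part changes $u_1$ by $o(1)$. Hence $|a(Fu_0,u_1)|\to\lambda$. ∎

## 5. Conclusions

For the Dirichlet Laplacian on uniformly refined meshes with uniformly Lipschitz patches, one multiplicative vertex patch V-cycle for $\mathcal Q_k$ becomes an exact solver in the high-degree limit. For serendipity elements on parallelogram meshes, it reduces instead to Gauss–Seidel for mass matrices along the strips of the finest mesh. The limiting contraction factor is then at most $1/4$. It can be made as small as desired by adding a number of interior functions that does not depend on $k$.

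These results are asymptotic, and we report no numerical experiments. We do not claim that the logarithmic error terms are sharp, and they give no useful numerical bound at practical degrees. For serendipity elements we have determined the limit only on parallelogram meshes. On cubic meshes we have only a lower bound, and the exact limit there, as well as on general quadrilaterals, remains open.
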